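# Probabilistic Inference with Procrastination: Random Descent through Pseudo-Ordinals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A procrastinating learning machine counts its mindchanges down in an ordered set. Ambainis, Freivalds and Smith showed that this set need not be well-ordered: it is enough that no algorithm can descend in it forever. We let such machines toss coins, and we consider linear orders with a decidable order relation. We construct one such order with which probabilistic machines identify every class in $EX$ with any prescribed probability below 1. In contrast, no finite team of deterministic procrastinating machines identifies a dense class. When the order may be chosen freely, we determine the entire probability hierarchy, in which each probability $1/n$ is a level by itself. We also show that coins can be eliminated, at the price of a larger order, whenever the order contains no copy of the rationals.

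## 1 Introduction

In Gold's model of inductive inference [Gol67], a machine may revise its conjecture any finite number of times. Constant bounds on the number of revisions were studied in [CS83], and ordinal bounds in [FS93]. Ambainis, Freivalds and Smith [AFS99] and, independently, Sharma, Stephan and Ventsov [SSV04] replaced the ordinals by *pseudo-ordinals*. These are linear orders that have infinite descending sequences, but no recursive ones. They force convergence because a deterministic machine, reading a recursive function, produces a recursive sequence of counter values. The resulting inference type lies strictly between ordinal-bounded inference and $EX$.

Coin tosses are not recursive, so this argument does not apply to probabilistic machines. Earlier results suggest that little should change. Pitt [Pit89] proved that, for $EX$, success probability $p$ with $\frac1{n+1}<p\le\frac1n$ is worth exactly a team of $n$ deterministic machines. Under constant mindchange bounds, coins can save mindchanges [WFK84, DK93], but only boundedly many. For language learning, Jain and Sharma [JS96] separated probability $1/2$ from all teams with success ratio $1/2$. The survey [Amb01] describes this area.

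We show that pseudo-ordinals behave very differently. Let $EX_{Lin}$ consist of the classes identifiable by counting down in some decidable linear order without recursive descending sequences. Teams of any size and any positive success ratio identify nothing outside $EX_{Lin}$. Probabilistic machines with such counters give the following strictly increasing hierarchy, where $\mathcal I\vee\mathcal J$ consists of the unions of a class from $\mathcal I$ with a class from $\mathcal J$.

| Probability of success | Identifiable classes |
|---|---|
| $p=1$ | $EX_{Lin}$ |
| $1/2<p<1$ | $EX$ |
| $p=1/2$ | $EX\vee EX_{Lin}$ |
| $1/3<p<1/2$ | $EX\vee EX$ |
| $p=1/3$ | $EX\vee EX\vee EX_{Lin}$ |
| $\cdots$ | $\cdots$ |

Thus an arbitrarily small probability of error removes the mindchange bound altogether. We trace this effect to dense suborders. If the counter has none, every probabilistic machine can be replaced by a deterministic one whose counter has none either. Conversely, every pseudo-ordinal order type that can be presented with a recursively enumerable dense subset has a presentation on which the effect occurs.

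## 2 Preliminaries

### 2.1 Machines, teams and probability

Fix an acceptable programming system $\varphi_0,\varphi_1,\dots$. An inductive inference machine (IIM) works in stages. At stage $t$ it reads $f(t)$ and may output one conjecture. It *identifies* a recursive function $f$ if it makes a finite, nonzero number of outputs and the last one is a program for $f$. Since repetitions can be suppressed, the identifiable classes form Gold's type $EX$.

A *team* identifies $f$ if one of its members does. So $[1,n]EX$ consists of the unions of $n$ classes from $EX$, and $[1,0]EX=\{\emptyset\}$. A *probabilistic* IIM tosses a fair coin at each stage. It identifies a class $U$ with probability $p$ if it identifies each $f\in U$ with probability at least $p$.

A class is *dense* if every finite string is an initial segment of one of its members. It is *nowhere dense* if every string has an extension that is not an initial segment of any member. The functions of finite support form a dense class in $EX$.

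A program is *refuted* once it is seen to halt on some $x$ with a value other than $f(x)$. The *amalgam* of a finite set of programs runs them all and returns the first value found [CS83]. It computes $f$ if the set contains a program for $f$ and no program that is ever refuted. We write $\lambda$ for Lebesgue measure.

### 2.2 Counters

**Definition 1** *A* counter *is a linear order whose domain is recursively enumerable (r.e.) and whose order relation is decidable on the domain. It is* sound *if it has no recursive infinite descending sequence. It is* scattered *if it has no densely ordered subset with more than one element.*

An IIM *with counter $A$* attaches a label from $A$ to each conjecture. The labels must strictly decrease, for every input and every outcome of the coins. We write $EX_A$ for the classes identified by deterministic IIMs with counter $A$, and $EX_A\langle p\rangle$ for those identified with probability $p$. Taking unions over all sound counters gives $EX_{Lin}$ and $EX_{Lin}\langle p\rangle$.

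For example, a counter with $n+1$ elements permits $n$ mindchanges. The negative integers are not sound and impose no restriction. Tennenbaum's presentation of $\omega+\omega^*$ (see [Ros82]) is sound and scattered, but not well-ordered.

We use two simple facts. First, a nonempty r.e. subset of a sound counter has a least element, since otherwise a search would produce a descending sequence. Second, soundness, scatteredness and well-orderedness are each preserved by finite sums, effective $\omega$-sums and finite lexicographic products. In a product $A\times B$ the first coordinate is the more significant. The order $A+1$ is $A$ with a new greatest element $\top$.

### 2.3 Systems of notations

In [AFS99], an order is presented by a system of notations in the style of Kleene. Such a system distinguishes least, successor and limit elements, and supplies predecessors and fundamental sequences.

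If a counter $A$ has a least element, then $A\times\mathbb N$ has such a system. The predecessor of $(a,n+1)$ is $(a,n)$. If $a$ is not least, a fundamental sequence for $(a,0)$ is $(b_n,n)$, where $b_n$ is the greatest element below $a$ enumerated within $n$ steps. (We enumerate the least element first.) A greatest element can be added in the same way.

So every sound counter is part of a constructive ordinal or pseudo-ordinal in the sense of [AFS99], and the counters that we construct are available in that model. That model also allows undecidable order relations, which we do not treat.

## 3 Main results

We first show that a probabilistic algorithm can descend forever in a sound counter, and we derive the probability hierarchy from this. We then ask which order types allow such a descent. Lastly, we give a consequence for true ordinals.

**Theorem 1** *There is a sound counter $D$ such that, for every rational $\pi\in(0,1)$, some probabilistic algorithm outputs a descending sequence in $D$ which is infinite with probability exactly $\pi$.*

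**Proof.** We confine each recursive sequence to a short interval that receives no new points. A random real is unlikely to lie in any of these intervals. Choosing at random where to risk an infinite wait is the idea of the "fireworks" argument of Kurtz and Kautz, as presented in [RS14].

A *cell of level $m$* is an interval $(j2^{-m},(j+1)2^{-m}]$ with $0\le j<2^m$. Regard the values of $\varphi_e$ as rationals. The *pointer* $x_{e,s}$ is the last term of the longest sequence $\varphi_e(0)>\dots>\varphi_e(n)$ in $(0,1]$ such that $n\le s$ and each computation halts within $s$ steps. Let $I_{e,s}$ be the cell of level $e+2$ containing $x_{e,s}$, or the empty set if the pointer is undefined. Put
$$G_s=(0,1]\setminus\bigcup_{e\le s}I_{e,s}.$$
This set is a union of cells of level $s+2$. At stage $s$, enumerate their right endpoints into $D$. Order $D$ as a set of rationals.

A pointer moves only to the left, so $I_{e,s}$ has a final value $I_e$. Once $s\ge e$ and this value is reached, no new point of $I_e$ enters $D$. Hence $D\cap I_e$ is finite. If $\varphi_e$ were an infinite descending sequence in $D$, almost all of its terms would lie in $I_e$. Therefore $D$ is sound.

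Let $G=(0,1]\setminus\bigcup_e I_e$. Since $\sum_e2^{-e-2}=1/2$, we have $\lambda(G)\ge1/2$ and $\lambda(G_s\triangle G)\to0$. By the Lebesgue density theorem, there is a cell $J$ such that
$$\pi_0=\lambda(G\cap J)/\lambda(J)>\pi .$$

The algorithm draws a uniform $u\in J$, one binary digit at a time. At stage $s$ it finds the cell of level $s+2$ containing $u$. If this cell lies in $G_s$, the algorithm outputs its right endpoint, unless that repeats the previous output.

For $u$ not dyadic, the output is infinite exactly when $u\in\limsup_sG_s$. This set is contained in $G$. By Fatou's lemma,
$$\lambda\bigl(J\cap\limsup_sG_s\bigr)\ge\lim_s\lambda(J\cap G_s)=\lambda(J\cap G).$$
So the output is infinite with probability $\pi_0$.

It remains to lower this probability to $\pi$. The number $\pi_0$ is the limit of a computable sequence of rationals. Hence so is $r=\pi/\pi_0$, say $r=\lim_s r_s$. Draw an independent uniform $v\in[0,1]$, and release the $k$-th output only after finding an $s\ge k$ with $v<r_s$. If $v<r$, every output is released. If $v>r$, only finitely many are. The probability of an infinite output is now $r\pi_0=\pi$. $\square$

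The exact value of $\pi$ will matter at the probabilities $1/n$.

**Theorem 2**

1. *$EX_{Lin}$ is closed under finite unions, and all its classes are nowhere dense. In particular, no finite team of deterministic IIMs with sound counters identifies a dense class.*
2. *If $n\ge1$ and $\frac1{n+1}<p<\frac1n$, then $EX_{Lin}\langle p\rangle=EX_D\langle p\rangle=[1,n]EX$.*
3. *If $n\ge0$, then $EX_{Lin}\langle\frac1{n+1}\rangle=[1,n]EX\vee EX_{Lin}$.*
4. *If $n\ge0$, then $[1,n]EX\subsetneq[1,n]EX\vee EX_{Lin}\subsetneq[1,n+1]EX$.*

**Proof.** Let $M_1,M_2$ be IIMs with counters $A_1,A_2$. Their *combination* simulates both and conjectures the amalgam of those of their current conjectures that are unrefuted. It makes a new output whenever one of them does, or a current conjecture is refuted. Its label is
$$(a_1,a_2,k)\in(A_1+1)\times(A_2+1)\times\{0,1,2\}.$$
Here $a_i$ is the current label of $M_i$, initially $\top$, and $k$ counts the unrefuted current conjectures. These labels decrease. The combination identifies $f$ whenever both machines make finitely many outputs and one of them identifies $f$. Deterministic IIMs with sound counters make finitely many outputs on recursive functions, so $EX_{Lin}$ is closed under unions.

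Nowhere density is proved as in [AFS99, Theorems 3 and 4]. Take a deterministic IIM with a sound counter and a string $\sigma$. Search repeatedly for extensions on which the IIM makes a new output. By soundness, this stops at some $\tau$. The IIM identifies at most one function extending $\tau$, and one more value excludes that function. This proves part 1.

The next lemma gives the upper bounds in parts 2 and 3. The first half of its proof is Pitt's argument [Pit89].

**Lemma 1** *Let $M$ be a probabilistic IIM with a sound counter $A$ that identifies $U$ with probability $\frac1{n+1}$. Let $c(f)$ be the probability that $M$ makes a finite, nonzero number of outputs on $f$. Put $U_1=\{f\in U: c(f)>\frac1{n+1}\}$. Then $U_1\in[1,n]EX$ and $U\setminus U_1\in EX_A$.*

**Proof.** Let $c_t(f)$ be the probability that $M$ makes an output during the first $t$ stages and none later. These numbers increase to $c(f)$, and each can be approximated from above by reading $f$.

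For $1\le i\le n$, team member $i$ keeps the least $t\ge1$ for which the inequality
$$c_t(f)\ge\frac i{n+1}+\frac1t$$
has not been seen to fail. It conjectures the amalgam of all unrefuted programs that $M$ can output during the first $t$ stages.

Given $f\in U_1$, choose $i$ with $\frac i{n+1}<c(f)\le\frac{i+1}{n+1}$. Member $i$ settles on a $t$ with $c(f)-c_t(f)<\frac1{n+1}$. Some successful run of $M$ must then make its last output during the first $t$ stages. So member $i$ identifies $f$.

For $U\setminus U_1$, a deterministic IIM keeps a finite string $w$ of coin outcomes, initially empty. It searches for an extension of $w$ on which $M$ makes further outputs. On finding one, it copies these outputs with their labels and replaces $w$ by the extension.

On $f\in U$ this happens at least once and, by soundness, finitely often. All runs extending the final $w$ have the same last conjecture, and they have positive probability. If $f\notin U_1$, then $c(f)=\frac1{n+1}$, so the runs ending in a wrong conjecture have probability zero. Hence the last conjecture is correct. $\square$

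If $M$ succeeds with probability $p>\frac1{n+1}$, then $U_1=U$. So both upper bounds follow.

For the lower bounds, let $n\ge1$ and let the team $M_1,\dots,M_n$ identify $U_1$. Define a probabilistic IIM $M^\pi$ with counter $D$ as follows. It picks $i\in\{1,\dots,n\}$ uniformly and runs the algorithm of Theorem 1. When both are available, it outputs the $k$-th conjecture of $M_i$ with the $k$-th element of the descending sequence as its label. Then:

- $M^\pi$ identifies each $f\in U_1$ with probability at least $\pi/n$;
- on every input, $M^\pi$ makes finitely many outputs with probability at least $1-\pi$.

For part 2, take $\pi\ge np$. For part 3, let $N$ be a deterministic IIM with a sound counter that identifies $V$. Take $\pi=\frac n{n+1}$ and form the combination of $M^\pi$ and $N$. Since $\pi/n=1-\pi=\frac1{n+1}$, it identifies $U_1\cup V$ with probability $\frac1{n+1}$. The lower bound for $n=0$ is trivial.

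For part 4, let $S_n$ consist of the recursive $f$ such that $\varphi_{f(0)}$ is undefined or different from $f$ on at most $n$ arguments. The functions with no such argument are identified by the single conjecture $f(0)$. Those with exactly $i\ge1$ such arguments form a class in $EX$: patch $\varphi_{f(0)}$ at the $i$ least arguments where agreement has not yet been seen. Hence $S_n\in[1,n]EX\vee EX_{Lin}$.

The following lemma is essentially due to Smith [Smi82]. We include a proof.

**Lemma 2** *$S_n\notin[1,n]EX$.*

**Proof.** Let $M_1,\dots,M_n$ be a team. Using the recursion theorem, we define $\varphi_e$ while building a string that starts with $e$. Some positions of the string are *reserved*. They hold a provisional 0, and $\varphi_e$ is not yet defined there. At the other positions the value is final and $\varphi_e$ agrees with it.

We define procedures $P(J)$ for $J\subseteq\{1,\dots,n\}$. The procedure $P(\emptyset)$ appends final zeros forever. For $J\ne\emptyset$, the procedure $P(J)$ gives turns to the members of $J$ cyclically.

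At the start of the turn of $j$, let $q$ be the last conjecture of $M_j$ on the current string, if there is one. Append a reserved position $a$ and call $P(J\setminus\{j\})$. Between the steps of this call, watch for two events.

1. On the current string, $M_j$ makes an output at a stage $\ge a$. Then stop the call, make all provisional zeros at positions $\ge a$ final, and end the turn.
2. Position $a$ is still reserved and $\varphi_q(a)$ is seen to equal 0. Then stop the call and make its provisional zeros final. Put the final value 1 at $a$, and continue the turn with a new call of $P(J\setminus\{j\})$.

Run $P(\{1,\dots,n\})$. Each position changes at most once, and at most $n$ positions are reserved at any time. So the strings converge to a function $f\in S_n$.

We show by induction on $|J|$ that, if a call of $P(J)$ is never stopped, no $M_j$ with $j\in J$ identifies $f$. The positions that precede such a call do not change during it. If the call has infinitely many turns, each turn ends with a new output on an initial segment of $f$. Then every $M_j$ with $j\in J$ makes infinitely many outputs.

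Otherwise, let $j$ have the last turn. On $f$, the IIM $M_j$ either makes no output or ends with $q$, and $\varphi_q(a)$ is not $f(a)$. The last call of $P(J\setminus\{j\})$ is never stopped, so the induction hypothesis covers the other members. $\square$

This makes the first inclusion in part 4 proper. For the second, let $W_n$ consist of the functions with value sequences
$$\sigma,\ 0,\ g(0)+1,\ g(1)+1,\ \dots$$
where $\sigma$ is any string and $g\in S_n$. The last zero can be located in the limit, so $W_n\in[1,n+1]EX$.

Suppose that $W_n=U\cup V$ with $U\in[1,n]EX$ and $V\in EX_{Lin}$. By part 1, some $\sigma$ is not an initial segment of any member of $V$. For this $\sigma$, all the displayed functions belong to $U$. This gives $S_n\in[1,n]EX$, contrary to Lemma 2. $\square$

We next show that the power of $D$ requires a dense suborder. Csima and Mileti [CM09] gave an order of type $\omega+\omega^*$ in which almost no oracle computes a monotone sequence. The following theorem covers every sound scattered counter, and it also provides a deterministic simulation.

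**Theorem 3** *For every sound scattered counter $A$ there is a sound scattered counter $B$ such that*
$$EX_A\langle p\rangle\subseteq EX_B\quad\text{for all }p>0 .$$
*If $A$ is well-ordered, so is $B$.*

**Proof.** The deterministic IIM will use the quantiles of the random label as its own label. Fix $k\ge1$ and put $\delta=1/k$.

A *table of depth $n$* is a nondecreasing map $T$ from $\{j2^{-n}:0\le j\le2^n\}$ to $A+1$. It is *spread* if $T(j2^{-n})<T((j+1)2^{-n})$ for at least $\delta2^n$ values of $j$. It is *terminal* if it is not spread, but its restrictions to all smaller depths are.

List the dyadic rationals of $[0,1]$ by depth, as $0,1,\frac12,\frac14,\frac34,\dots$. Each table is then a finite sequence, and no terminal table is a proper prefix of another. Let $B_k$ be the set of terminal tables, ordered lexicographically as in the Kleene–Brouwer construction. This is a counter.

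**Lemma 3** *Let $T$ be a nondecreasing map from all dyadic rationals of $[0,1]$ to $A+1$. If its restriction to every depth is spread, then $A$ is not scattered.*

**Proof.** Let $C_n$ be the union of those intervals $[j2^{-n},(j+1)2^{-n}]$ on which $T$ is not constant. Then $C_{n+1}\subseteq C_n$ and $\lambda(C_n)\ge\delta$. Put $C=\bigcap_nC_n$ and $F(x)=\lambda(C\cap[0,x])$.

The function $F$ is continuous and $F(1)\ge\delta$. Its values at dyadic rationals therefore form a densely ordered set. If $x<y$ are dyadic and $T(x)=T(y)$, then $C$ misses $(x,y)$, so $F(x)=F(y)$. For each of these values of $F$, select the first dyadic rational in our list that attains it. The selected points are densely ordered, and $T$ is strictly increasing on them. $\square$

**Lemma 4** *$B_k$ is sound and scattered. If $A$ is well-ordered, so is $B_k$.*

**Proof.** Take an infinite descending sequence in $B_k$, and assume either that it is recursive or that $A$ is well-ordered. Its first entries do not increase, so they are eventually constant. From then on, the same holds for the second entries, and so forth. No stabilized prefix is a terminal table, since the terms are distinct. The limit is a map whose restrictions are all spread, contrary to Lemma 3.

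Now suppose that $Z\subseteq B_k$ is infinite and densely ordered, and that its members share a prefix. The next entry is a nondecreasing function on $Z$. It is not injective, because $A+1$ is scattered. So it is constant on $Z\cap[x,y]$ for some $x<y$ in $Z$, and this set is again infinite and densely ordered. Starting from the empty prefix and repeating this step, we again contradict Lemma 3. $\square$

Let $X$ be a random element of $A+1$ that depends on finitely many coins. For $x\in[0,1]$, let $Q_X(x)$ be the least value $a$ of $X$ with $\Pr[X\le a]\ge x$. This function is nondecreasing and takes finitely many values. Hence exactly one of its restrictions is a terminal table. Call that table $T_X$.

**Lemma 5** *If $Y\le X$ always and $\Pr[Y<X]\ge\delta$, then $T_Y<T_X$.*

**Proof.** We have $Q_Y\le Q_X$. Let $n$ be the depth of $T_X$, and suppose that $Q_X$ and $Q_Y$ have the same restriction to depth $n$. Then they agree on every interval of that depth at whose ends $T_X$ takes equal values. Since $T_X$ is not spread, they agree on a set of measure greater than $1-\delta$.

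Let $J_a=\{x:Q_X(x)=Q_Y(x)=a\}$. Every $x\in J_a$ satisfies $\Pr[Y<a]\le x\le\Pr[X\le a]$. Also, $X\le a$ and $Y\ge a$ together force $X=Y=a$. So, if $J_a$ is nonempty,
$$\lambda(J_a)\le\Pr[X\le a]-\Pr[Y<a]\le\Pr[X=Y=a].$$
Summing over $a$ gives $\Pr[X=Y]>1-\delta$, a contradiction.

Thus the restrictions first differ at some depth $m\le n$. At smaller depths they are equal and spread, so $T_Y$ has depth at least $m$. At the first differing entry, $T_Y$ is smaller. $\square$

Now let $M$, with counter $A$, identify $U$ with probability $p\ge2\delta$. On input $f$, let $X_t$ be its label after $t$ stages, or $\top$ if it has none. Define *checkpoints* by $t_0=0$ and
$$t_{i+1}=\text{the least }t>t_i\text{ with }\Pr[X_t<X_{t_i}]\ge\delta .$$

At each checkpoint $t_i$ with $i\ge1$, a deterministic IIM lists the coin strings of length $t_i$ on which $M$ has a conjecture. Each string has weight $2^{-t_i}$. The IIM outputs the *vote* of this list. On input $x$, the vote waits until the conjectures of strings of total weight at least $\delta$ return a common value, and it returns that value.

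Whenever the current vote is refuted, the IIM deletes the strings that supplied the wrong value and outputs the vote of the remaining list. This happens at most $k$ times per checkpoint. After $d$ deletions, its label is
$$(T_{X_{t_i}},\,k-d)\in B_k\times\{0,\dots,k\}.$$
By Lemma 5, the labels decrease.

Let $f\in U$. By Lemma 4, there is a last checkpoint $t_i$. The probability that $M$ makes a later output is at most $\delta$. So the strings whose conjecture at $t_i$ is correct have weight at least $p-\delta\ge\delta$. In particular, $i\ge1$. These strings are never deleted, so the last vote is total. It is never refuted, so it computes $f$.

Finally, let $B$ be the $\omega$-sum of the counters $B_k\times\{0,\dots,k\}$. $\square$

Every countable linear order, including $D$, embeds in every order that is not scattered. So Theorems 2 and 3 give an exact boundary.

**Corollary 1** *A linear order $L$ is scattered if and only if $EX_A\langle p\rangle\subseteq EX_{Lin}$ for every $p>0$ and every sound counter $A$ that embeds in $L$.*

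With an effectiveness assumption, embedding can be replaced by isomorphism. The first part of the next theorem extends the constructions of Tennenbaum and of Watnick [Wat84], and may well be folklore.

**Theorem 4** *Let $L$ be an infinite counter, not necessarily sound.*

1. *$L$ is isomorphic to a sound counter if and only if it has a least element and every element other than the greatest has an immediate successor.*
2. *If $L$ satisfies these conditions and has an infinite r.e. densely ordered subset, then $L$ is isomorphic to a sound counter $A$ with $EX_A\langle p\rangle=[1,n]EX$ whenever $\frac1{n+1}<p<\frac1n$.*

**Proof.** The conditions in part 1 are necessary, since nonempty r.e. subsets of a sound counter have least elements. The rest follows from a finite injury construction.

**Lemma 6** *Let $L$ satisfy the conditions in part 1, and let $S\subseteq L$ be r.e. and sound. Then $L$ is isomorphic to a sound counter $A$ into which $S$ embeds recursively.*

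**Proof.** Enumerate $L$ without repetitions as $l_0,l_1,\dots$, with $l_0$ least. At stage $s$ we have ordered $A_s=\{0,\dots,s\}$, with 0 least. Let $g_s$ be the unique isomorphism from $A_s$ to $L_s=\{l_0,\dots,l_s\}$. *Mark* $g_s^{-1}(l)$ for every $l\in L_s$ that has appeared in $S$.

Define pointers $x_{e,s}$ as in Theorem 1, now for descending sequences in $A_s$. For $e\le s$, let $F_{e,s}$ consist of:

- the marked elements;
- the elements $0,\dots,e$ and $g_s^{-1}(l_0),\dots,g_s^{-1}(l_e)$;
- the pointers $x_{i,s}$ with $i<e$.

If $x_{e,s}$ is defined, let $a_{e,s}$ be the greatest member of $F_{e,s}$ that is $\le x_{e,s}$. The interval $[a_{e,s},x_{e,s}]$ of $A_s$ is the *trap* of $e$.

Let $g_s(y)$ be the greatest member of $L_s$ below $l_{s+1}$. If $a_{e,s}\le y<x_{e,s}$ for some $e\le s$, the least such $e$ *acts*, and we insert $s+1$ immediately above $x_{e,s}$. Otherwise we insert $s+1$ immediately above $y$.

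If nobody acts, $g_{s+1}$ extends $g_s$. If $e$ acts, the two maps differ on $A_s$ only in $(y,x_{e,s}]$, which misses $F_{e,s}$. In particular, marked elements keep their images. So $S$ is recursively isomorphic to the set of marked elements.

We need the following observation.

$(*)$ *If no $i<e$ acts at stage $s$, then $s+1$ is not inserted inside the trap of $e$.*

This is clear if $e$ acts or nobody does. Suppose that $j>e$ acts and $a_{e,s}\le x_{j,s}<x_{e,s}$. Since $y<x_{j,s}$ and $e$ did not act, we have $y<a_{e,s}$. Then $a_{e,s}\in(y,x_{j,s}]$, which is impossible because $F_{e,s}\subseteq F_{j,s}$.

We prove by induction that each $e$ acts finitely often and that its pointer changes finitely often. Assume this for all $i<e$. From some stage on, no member of $F_{e,s}$ changes its image. The sets $F_{e,s}$ then grow only by new marks, and their union $F$ is r.e. and sound. We may assume that the pointer of $e$ becomes defined.

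The members of $F$ lying strictly above some value of the pointer form an r.e. set. This set is empty or has a least element. So eventually the pointer passes no further member of $F$, and $a_{e,s}$ is nondecreasing in $s$. By $(*)$, the traps of $e$ then form a decreasing sequence of finite sets. Hence the trap and the pointer stabilize.

Let the final trap have least element $a$ and $m$ other elements. The image of $a$ is fixed and has at least $m$ elements above it. By hypothesis, its first $m$ successors in $L$ exist. Once they are in $L_s$, no new element of $L$ falls inside the image of the trap, and $e$ never acts again. This completes the induction.

It follows that $g_s(e)$ and $g_s^{-1}(l_e)$ converge for every $e$. So $\lim_sg_s$ is an isomorphism from $A=\bigcup_sA_s$ to $L$. Every pointer stabilizes, so $A$ is sound. $\square$

For part 1, take $S=\emptyset$. For part 2, embed $D$ recursively into the dense subset, one element at a time, and let $S$ be the image. Then $EX_D\langle p\rangle\subseteq EX_A\langle p\rangle\subseteq EX_{Lin}\langle p\rangle$, and Theorem 2 applies. $\square$

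Part 2 applies, for example, to the order types $\omega\cdot(1+\eta)$ and $\omega+\zeta\cdot\eta$. Here $\eta$ and $\zeta$ are the types of the rationals and the integers.

Some effectiveness assumption is needed in part 2. Harrison [Har68] constructed a recursive order $H$ on $\mathbb N$ that is not scattered and has no hyperarithmetical descending sequence. The order $L=\sum_{h\in H}(\omega+\zeta\cdot h)$ satisfies the conditions in part 1 and is not scattered. Let $A$ be any sound counter isomorphic to $L$.

The map from $A$ to $H$ is arithmetical. Indeed, the summands begin at the elements without an immediate predecessor, and summand $h$ contains $h+1$ classes of elements at finite distance from one another. Now a recursive descending sequence in $B_k$ would give a limit-recursive map $T$ as in Lemma 3, and hence an arithmetical densely ordered subset of $A$. This subset would meet each summand at most once, giving an arithmetical descending sequence in $H$. So every $B_k$ is sound, and the simulation in Theorem 3 yields $EX_A\langle p\rangle\subseteq EX_{Lin}$ for all $p>0$.

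Theorem 3 changes the counter. Our last result shows that using a team with the original counter is not enough, even for the ordinal $\omega$.

**Theorem 5** *For every $p<1$ there are a counter $A$ of type $\omega$ and a class $U\in EX_A\langle p\rangle$ such that no finite team of deterministic IIMs with counter $A\times\mathbb N$ identifies $U$.*

**Proof.** We may take $p$ rational. The counter $E=\mathbb N\times D\times\mathbb N$ is sound. List all finite teams with counter $E$, enforcing the rule on labels by delaying or suppressing outputs. Let team $e$ have $n_e$ members.

Put $\sigma_0=(e)$. Given $\sigma_i$, search for a string $\sigma_i\,j\,0^m$, with $1\le j\le n_e+1$, on which some member of team $e$ makes a new output. If one is found, call it $\sigma_{i+1}$. By soundness, there is a last string $\sigma_{h(e)}$.

Put the $n_e+1$ functions $\sigma_{h(e)}\,j\,0^\infty$ into $U$. Each team member identifies at most one of them, so team $e$ fails on $U$.

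Fix the algorithm of Theorem 1 for some $\pi>p$. Whenever a string $\sigma_i$ is defined for team $e$, find a $t$ such that the algorithm makes at least $i+2$ outputs within $t$ steps with probability at least $p$. Enumerate into a set $D_e$ all elements that it can output within $t$ steps. Each $D_e$ is finite and nonempty. So
$$A=\{(e,d):d\in D_e\}\subseteq\mathbb N\times D$$
is a counter of type $\omega$. Since $A\times\mathbb N\subseteq E$, no team with this counter identifies $U$.

A probabilistic IIM reads $e=f(0)$. At that point, and after each later nonzero value, it conjectures that all remaining values are zero. On $f\in U$ this takes $h(e)+2$ conjectures. It labels the $i$-th one with $(e,d_i)$, where $d_i$ is the $i$-th output of the algorithm, after waiting for $d_i$ to appear in $D_e$. With probability at least $p$, all the required labels arrive. $\square$

By Section 2.3, this gives, for each $p<1$, a system of notations for the ordinal $\omega^2$ in which one machine with success probability $p$ identifies a class that no finite team using that system identifies.
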